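# I.C.A. at even order: how many conditions on cumulants are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many fixed linear conditions on the cross-cumulants of an even order $k\ge4$ are needed to guarantee the separation of $N$ real independent sources whose $k$-cumulants have unknown signs. If the separating matrix is only assumed invertible and no $k$-cumulant is zero, the answer is exactly $N(N+1)/2-1$. If the outputs are white and exactly $L\ge2$ sources are known to have a nonzero $k$-cumulant, the number needed to separate these $L$ sources is of order $N\min(L,N-L+1)$. For white outputs and unknown $L$ it is $N^2/2+O(N)$. The lower bounds come from a Borsuk–Ulam argument.

## 1. Introduction

Blind Source Separation (BSS) can be recognized from the vanishing of the cross-cumulants of the outputs $h_i$ [3, 4]. Nadal and Parga [1, 2] showed that a small part of them is enough. For white outputs and odd $k$, the $N(N-1)$ conditions $\langle h_i^{k-1}h_j\rangle_c=0$, $i\ne j$, separate every source with a nonzero $k$-cumulant, whatever the number $L$ of such sources. At even order these conditions fail, and their second theorem obtains the same guarantee from a number of conditions of order $N^3$. Even orders cannot be avoided when the sources are symmetric.

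Since then, patterns of vanishing cumulants have been studied as a way of relaxing independence [5, 6]. It is shown in [6] that for pairwise mean independent sources none of the $N(N-1)$ restrictions can be dropped. Sheehan and Davies [7] recover the mixture from $O(N^2)$ random linear measurements of the fourth-order cumulants, which is the order of the number of unknown parameters. Counting parameters does not tell us how many conditions are needed, however, because a few real equations can have very few solutions. We have found no published superlinear lower bound that allows arbitrary linear combinations of cross-cumulants.

Here we prove such bounds at every even order $k\ge4$, for source cumulants of unknown signs, and we match them with explicit conditions. In particular, for white outputs and unknown $L$, the count of order $N^3$ in [1] can be lowered to $N^2/2+O(N)$ and no further. The topological ingredients are a parity count based on the spectral theorem, also used by Musin [8] for mass partitions, and a computation familiar from the study of spaces of matrices of constant rank [9, 10].

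## 2. Linear conditions and weighted frames

### 2.1. Link between cumulant conditions and even maps

Throughout, $N\ge2$ and $k\ge4$ is even. The sources $\sigma_1,\dots,\sigma_N$ are real and independent, with unit variances and finite $k$-cumulants $\zeta_a$. For an invertible mixture matrix $\mathbf M$ and a separating matrix $\mathbf J$, the outputs are
$$\mathbf h=\mathbf X\boldsymbol\sigma,\qquad \mathbf X=\mathbf{JM}.$$
We write $u_a$ for the $a$-th column of $\mathbf X$. The outputs are white when $\mathbf X$ is orthogonal.

Call source $a$ *active* if $\zeta_a\ne0$, and *isolated* if $u_a$ lies on a coordinate axis. Let $L$ be the number of active sources. If $\mathbf X$ is invertible and all sources are isolated, then $\mathbf J$ is the inverse of $\mathbf M$ up to a permutation and a rescaling. If $\mathbf X$ is orthogonal, each isolated source equals one of the outputs up to sign. So for white outputs, parts (i) and (ii) of the theorems of [1] together say that every active source is isolated.

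A *system of size $m$* consists of $m$ equations. Each sets to zero a fixed real linear combination of the cross-cumulants
$$\langle h_{i_1}\cdots h_{i_k}\rangle_c=\sum_a\zeta_aX_{i_1a}\cdots X_{i_ka}\qquad(i_1,\dots,i_k\text{ not all equal}).$$
The system therefore reads
$$\sum_a\zeta_a f(u_a)=0,\tag{1}$$
where $f:\mathbb R^N\to\mathbb R^m$ is continuous, is even, and vanishes on the coordinate axes. Equation (1) holds whenever all active sources are isolated. A solution $(\mathbf X,\zeta)$ is *spurious* if some active source is not isolated.

We may treat $\zeta$ as an arbitrary vector. Indeed, let $\psi$ be smooth and compactly supported, with integral 1. For small $|\varepsilon|$, adding $\varepsilon\psi^{(k)}$ to the standard normal density gives a density with unit variance and $k$-cumulant $k!\,\varepsilon$. Thus all small $\zeta$ occur, and (1) is homogeneous in $\zeta$.

### 2.2. The index of the set of solutions

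Let $A$ be a metrizable space with a free involution $x\mapsto-x$. Let $z\in H^1(A/\pm;\mathbb Z/2)$ be the class of the double cover, in Čech cohomology. The *index* $\operatorname{ind}A$ is the least $e\ge0$ with $z^e=0$, so that $\operatorname{ind}\emptyset=0$. We use two standard properties [11]:

- **(a)** If there is a continuous odd map $A\to A'$, then $\operatorname{ind}A\le\operatorname{ind}A'$. Moreover $\operatorname{ind}S^{m-1}=m$.
- **(b)** If $A'\subset A$ is closed and invariant, then $\operatorname{ind}A\le\operatorname{ind}A'+\operatorname{ind}(A\setminus A')$.

Let $V$ be a Euclidean space of dimension $n$, and put $d=n(n+1)/2$. A *weighted frame* of $V$ is an orthonormal basis $u_1,\dots,u_n$ with real weights $\zeta_a$ such that $\sum\zeta_a^2=1$. It is taken up to reordering the pairs $(u_a,\zeta_a)$ and changing the signs of the $u_a$.

The space $E(V)$ of weighted frames is the quotient of $O(n)\times S^{n-1}$ by a free action of a finite group. It is thus a closed manifold of dimension $d-1$. Negating all the weights is a free involution of $E(V)$.

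Because $f$ is even, the left side of (1) is a well-defined odd function on $E(V)$ for any $V\subset\mathbb R^N$. This is where the parity of $k$ enters the lower bounds.

**Lemma 1.** *The zero set $Z$ of a continuous odd map $\Phi:E(V)\to\mathbb R^m$ satisfies $\operatorname{ind}Z\ge d-m$. In particular, $Z$ is nonempty if $m<d$.*

*Proof.* Identify $V$ with $\mathbb R^n$. The formula
$$\Psi=\sum_a\zeta_a u_au_a^T\tag{2}$$
defines a smooth odd map from $E(V)$ to the unit sphere $S^{d-1}$ of symmetric matrices in the Frobenius norm.

A matrix with distinct eigenvalues has exactly one preimage, and the derivative of $\Psi$ is invertible there. To see the latter, work in the eigenbasis. An infinitesimal rotation $\Omega$ produces the off-diagonal entries $(\zeta_b-\zeta_a)\Omega_{ab}$, and a variation of the weights produces the diagonal entries.

The induced map $E(V)/\pm\to\mathbb{RP}^{d-1}$ therefore has degree 1 modulo 2. Hence $z^{d-1}\ne0$ on $E(V)/\pm$, that is, $\operatorname{ind}E(V)\ge d$. The map $\Phi/|\Phi|$ shows that $\operatorname{ind}(E(V)\setminus Z)\le m$. Now apply (b). ∎

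To control the number of nonzero weights, we divide the sphere $S^{d-1}$ according to rank. Let $\Sigma_j$ be the set of symmetric $n\times n$ matrices of norm 1 and rank exactly $j$.

**Lemma 2.** *Let $n\ge2$ be a power of two and $1\le j\le n$. Then $\operatorname{ind}\Sigma_j\le1$ for odd $j$, and $\operatorname{ind}\Sigma_j\le n$ for even $j$.*

*Proof.* On $\Sigma_j$, the number of positive eigenvalues minus the number of negative ones is locally constant and changes sign under negation. For odd $j$ it is nonzero, so its sign is a continuous odd map to $S^0$.

For even $j$, consider three vector bundles on $\Sigma_j/\pm$. Their fibres at $\pm A$ are the line $\mathbb RA$, the image of $A$ and the kernel of $A$. Call them $\Lambda$, $\mathcal I$ and $\mathcal K$. Then $w_1(\Lambda)=z$, and $\mathcal I\oplus\mathcal K$ is trivial of rank $n$. Also $A\otimes v\mapsto Av$ is an isomorphism $\Lambda\otimes\mathcal I\to\mathcal I$. For the total Stiefel–Whitney classes this gives
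$$w(\mathcal I)\,w(\mathcal K)=1,\qquad w(\mathcal I)\,w(\Lambda\otimes\mathcal K)=(1+z)^n=1+z^n.$$
Hence $w(\Lambda\otimes\mathcal K)=(1+z^n)\,w(\mathcal K)$. Since $\mathcal K$ has rank less than $n$, the terms of degree $n$ give $z^n=0$. ∎

Summed over $j=1,\dots,n$, the bounds of Lemma 2 give $n/2+n^2/2$, which is exactly $d$. We will use this equality in Section 3.2.

## 3. BSS from the fewest conditions on cross-cumulants

### 3.1. Without whitening

We first impose no second-order constraint, not even a normalization of the output variances. The resulting conditions are insensitive to additive Gaussian noise independent of the sources.

**Theorem 1.** *Let $k\ge4$ be even, and assume only that $\mathbf X$ is invertible. Then*

- *(i) the $N(N+1)/2-1$ conditions*
$$\sum_{l>i}\langle h_i\,h_j\,h_l^{k-2}\rangle_c=0,\qquad 1\le i\le N-1,\quad i\le j\le N,\tag{3}$$
*have no spurious solution;*
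- *(ii) every system of smaller size has a spurious solution in which all $N$ sources are active.*

*Proof.* (i) Suppose that (3) holds and that some active source is not isolated. Let $i$ be the least index such that $X_{ia}\ne0$ for some active non-isolated source $a$. That column has a further nonzero entry below row $i$, so $i<N$. Put
$$c_b=\zeta_bX_{ib}\sum_{l>i}X_{lb}^{k-2}.$$
Then $c_a\ne0$, while $c_b=0$ for every inactive or isolated source $b$.

By (3), $\sum_bc_bX_{jb}=0$ for $j\ge i$. By the choice of $i$, the same holds for $j<i$. So $\sum_bc_bu_b=0$, which contradicts the invertibility of $\mathbf X$.

(ii) Consider a system of size $m$ that has no spurious solution with all sources active. Give $V=\mathbb R^N$ the scalar product
$$(x,y)=\sum_ix_iy_i+\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big),$$
for which no two coordinate axes are orthogonal. Let $Z\subset E(V)$ be the set of weighted frames satisfying (1).

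Take a point of $Z$. Keep its vectors of nonzero weight, and complete them to a basis of $\mathbb R^N$ with coordinate vectors, each given weight 1. Since $f$ vanishes on the axes, (1) still holds, and all $N$ weights are now nonzero. By hypothesis this solution is not spurious. So every vector that we kept lies on an axis.

A frame of $V$ contains at most one vector on an axis. Each point of $Z$ therefore has exactly one nonzero weight, equal to $\pm1$. The sum of the weights is then a continuous odd map $Z\to S^0$. Lemma 1 gives
$$N(N+1)/2-m\le\operatorname{ind}Z\le1.\qquad∎$$

The cumulants in (3) are among those of the second theorem of [1]. Theorem 1 shows that they can be added in groups and that, when all sources are active, whitening can then be omitted.

### 3.2. With whitening

We now assume that $\mathbf X$ is orthogonal, as in [1], and that $L$ is known to lie between $L_0$ and $L_1$. Let $m(L_0,L_1)$ be the least size of a system having no spurious solution under these assumptions. It also depends on $N$ and $k$.

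**Theorem 2.** *Let $k\ge4$ be even, let $1\le L_0\le L_1\le N$ with $L_1\ge2$, and put $\mu=\min(L_1,\,N-L_0+1)$. Then*

- *(i) in all cases,*
$$\frac{\mu N}{24}\le m(L_0,L_1)\le2\mu N;$$
- *(ii) if $L_1=N$, then $m(L_0,N)\le\mu N$, and if moreover $N$ is a power of two, then $m(L_0,N)\ge\mu(N-1)/2$;*
- *(iii) if nothing is known about $L$,*
$$\frac{N(N-1)}2+1\le m(1,N)\le\frac{N(N+1)}2-1.$$

Thus, when $L_1=N$, each inactive source that the system must tolerate costs a further number of conditions of order $N$. If $L$ is about $N/2$, a quadratic number of conditions is needed even when $L$ is known exactly.

We begin with the estimate behind the lower bounds in (i) and (ii).

**Lemma 3.** *Let $n$ be a power of two with $2\le n\le N$, and let $B$ be the set of integers $j$ such that*
$$\max(1,\,L_0-N+n)\le j\le\min(n,\,L_1).$$
*If $B$ contains $b$ even integers, then $m(L_0,L_1)\ge(n-1)\,b$.*

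*Proof.* Take a system of size $m$ that has no spurious solution with $\mathbf X$ orthogonal and $L_0\le L\le L_1$. Let $V$ be the span of the first $n$ coordinate vectors, with the usual scalar product. Let $Z\subset E(V)$ be the set of solutions of (1), and let $Z_j$ be the part of $Z$ with exactly $j$ nonzero weights. Each union $Z_1\cup\dots\cup Z_j$ is closed. By Lemma 1 and repeated use of (b),
$$\frac{n(n+1)}2-m\le\sum_{j=1}^n\operatorname{ind}Z_j.\tag{4}$$
The map (2) sends $Z_j$ into $\Sigma_j$, so the bounds of Lemma 2 apply to $Z_j$.

For $j\in B$ we can do better. Extend a point of $Z_j$ by the remaining $N-n$ coordinate vectors. Give weight 1 to $\max(0,L_0-j)$ of them, which is possible because $j\ge L_0-N+n$, and give weight 0 to the others. This is a solution of (1) with $\mathbf X$ orthogonal and $L=\max(j,L_0)\in[L_0,L_1]$. It is not spurious, so all vectors of nonzero weight lie on axes.

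On $Z_j$ the matrix $\Psi$ is therefore diagonal, with exactly $j$ nonzero entries. The sign of its first nonzero diagonal entry is a continuous odd map to $S^0$. Hence $\operatorname{ind}Z_j\le1$ for $j\in B$.

The bounds of Lemma 2 add up to $n(n+1)/2$, and we have lowered $b$ of them from $n$ to 1. So the right side of (4) is at most $n(n+1)/2-(n-1)b$. ∎

*Proof of the lower bounds in Theorem 2.* For (i), put $P=L_1+(N-L_0+1)$. Then $P\ge N+1$ and $P\ge2\mu$, and the set of Lemma 3 has size
$$|B|=\min(\mu,\;n,\;P-n).$$
Choose for $n$ the largest power of two not exceeding $\min(N,2P/3)$. This minimum is at least $2(N+1)/3\ge2$, so $n\ge2$ and $3n\ge N+2$. It follows that
$$N\le3n-2\le4(n-1).$$
Also $2n>\min(N,4\mu/3)\ge\mu$, and $P-n\ge P/3\ge2\mu/3$. Hence $|B|\ge\mu/2$.

We claim that $b\ge|B|/3$. For $|B|\ge2$ this follows from $b\ge\lfloor|B|/2\rfloor$. If $|B|=1$, then $\mu=1$ or $P-n=1$. The second case forces $P\le3$, so again $\mu=1$. Since $L_1\ge2$, this means $L_0=N$, so $B=\{n\}$ and $b=1$.

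Lemma 3 now gives $m(L_0,L_1)\ge(N/4)(\mu/6)$.

For (ii), take $n=N$. Then $B=\{L_0,\dots,N\}$ contains $\lceil\mu/2\rceil$ even integers.

For (iii), consider a system of size $m\le N(N-1)/2$. Let $\nu=(1,\dots,1)/\sqrt N$. Neither $\nu$ nor any nonzero vector of $V=\nu^\perp$ lies on an axis.

If $f(\nu)=0$, a single active source with column $\nu$ gives a spurious solution. Otherwise, apply Lemma 1 on $V$ to the left side of (1) taken modulo the line $\mathbb Rf(\nu)$. The target has dimension $m-1<N(N-1)/2$, so some weighted frame of $V$ has $\sum_a\zeta_af(u_a)\in\mathbb Rf(\nu)$. Adding the column $\nu$ with a suitable weight gives a spurious solution. ∎

For the upper bounds we use the $N\times N$ matrix
$$C_{jl}=\sum_{i\ne j}\langle h_i^{k-2}h_jh_l\rangle_c.$$
It can be written
$$\mathbf C=\sum_a\zeta_a\,\phi(u_a)\,u_a^T,\qquad \phi_j(u)=u_j\sum_{i\ne j}u_i^{k-2}.\tag{5}$$
The next lemma is a variant of the inequality behind Comon's contrast [3].

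**Lemma 4.** *If $\mathbf X$ is orthogonal and $\sum_a\eta_a\phi(u_a)=0$, then $\eta_a=0$ for every non-isolated source $a$.*

*Proof.* Put $p_a=\sum_iX_{ia}^{k-2}>0$, $Q_{ja}=X_{ja}^{k-2}/p_a$ and $y_a=\eta_ap_a$. The hypothesis reads
$$(\mathbf Xy)_j=\sum_aX_{ja}Q_{ja}y_a\qquad\text{for all }j.$$
The rows of $\mathbf X$ are unit vectors, so the Cauchy–Schwarz inequality gives
$$\sum_ay_a^2=\sum_j(\mathbf Xy)_j^2\le\sum_ay_a^2\sum_jQ_{ja}^2.$$
Each column of $Q$ is a probability vector. Thus $\sum_jQ_{ja}^2\le1$, with equality only if $a$ is isolated. So $y_a=0$ for all other sources. ∎

By (5) and Lemma 4, for any vector $v$:
$$\mathbf Cv=0\quad\Longrightarrow\quad u_a\cdot v=0\ \text{ for every active non-isolated source }a.\tag{6}$$

*Proof of the upper bounds in Theorem 2.* The bound in (iii) is Theorem 1(i). For (i) and (ii), it suffices to give one system of size $(N-L_0+1)N$ and one of size $L_1(2N-1)$.

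For the first, put $r=N-L_0$ and impose
$$\mathbf Cv_s=0,\qquad v_s=(1^s,2^s,\dots,N^s),\qquad s=0,\dots,r.$$
Suppose that some active source is not isolated. Let $I$ be the set of outputs that do not carry an active isolated source. The inactive columns and the active non-isolated columns together form an orthonormal basis of $\mathbb R^I$.

By (6), the restrictions of the $v_s$ to $I$ lie in the span of the inactive columns. This span has dimension at most $\min(r,|I|-1)$. But the restrictions form a Vandermonde matrix, of rank $\min(r+1,|I|)$. This is a contradiction.

For the second system, note that $\mathbf C$ has rank at most $L_1$ by (5). Following the construction of rank codes in [12], impose
$$\sum_{j+l=c}j^s\,C_{jl}=0,\qquad 2\le c\le2N,\quad 0\le s<L_1.$$
Suppose that $\mathbf C\ne0$, and take the least $c$ for which the antidiagonal $j+l=c$ is nonzero. By the Vandermonde property, it has at least $L_1+1$ nonzero entries. Their rows and columns define a triangular submatrix with nonzero diagonal, so the rank of $\mathbf C$ exceeds $L_1$.

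Hence $\mathbf C=0$. Taking $v=u_a$ in (6) shows that no active source is non-isolated. ∎

We end with four remarks on the scope of the lower bounds.

**Parity matters.** At the odd order $k-1$, the sum over $i\ne j$ of $\langle h_i^{k-2}h_j\rangle_c$ equals $\sum_a\eta_a\phi_j(u_a)$, where the $\eta_a$ are the $(k-1)$-cumulants of the sources. By Lemma 4, for white outputs these $N$ sums give the guarantee of [1] for every $L$. So Theorem 2(iii) has no counterpart at odd order.

**The signs must be unknown.** If all nonzero $\zeta_a$ have the same sign, the single condition $\sum_{i\ne j}\langle h_i^{k-2}h_j^2\rangle_c=0$ is enough. This covers the case $L_1=1$ left out of Theorem 2.

**Linearity can be weakened to oddness.** The lower bounds of Theorem 1(ii) and Theorem 2(i), (ii) hold for any $m$ continuous odd functions of the cross-cumulants. After all weights are multiplied by a small fixed factor, their proofs use only that the function is continuous, odd, and unaffected by inactive or isolated sources. Some such restriction is needed, since any system can be written as one sum of squares.

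**Spurious solutions can be far from separating.** Let $qn\le N$ and $m<n(n+1)/2$. Apply Lemma 1 to the span of the indicator vectors of $n$ disjoint groups of $q$ outputs, and complete the frame with inactive sources. This gives a solution with white outputs and $L\ge1$ in which no output receives more than a fraction $1/q$ of the variance of any active source.

## 4. Conclusion

We have counted the linear conditions on cross-cumulants of an even order $k\ge4$ that guarantee BSS when the signs of the source cumulants are unknown. Without second-order constraints, exactly $N(N+1)/2-1$ are needed. With whitening and $L_0\le L\le L_1$, where $L_1\ge2$, the number is of order $N\min(L_1,N-L_0+1)$. The full guarantee of Nadal and Parga, valid for every $L$, therefore costs $N^2/2+O(N)$ conditions at even order.

We have not determined the best constants in Theorem 2(i) and (ii), and the two bounds of Theorem 2(iii) differ by $N-2$.
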